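\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\spn}{span}

\title{Blind Calibration under Matrix Uncertainty:\\
Optimum Noise Sensitivity and Efficient Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the matrix of a compressed sensing device is known only up to an error of relative variance $\eta$, reconstructing each signal separately leaves an error floor. We study the removal of this floor when $P=\pi N$ unknown signals share the same matrix. The matrix is Gaussian of size $\alpha N\times N$, its uncertainty is Gaussian, and the signals are Gauss-Bernoulli with density $\rho<\alpha<1$. We let $N\to\infty$ and then let the noise variance $\Delta$ tend to zero. First, we prove closed-form lower bounds on the ratios of the Bayes-optimal signal and matrix errors to $\Delta$. They are finite exactly above the counting bound $\pi^*=\alpha/(\alpha-\rho)$, where they strictly exceed the 2013 replica prediction and so disprove it. Second, we prove that the bounds are attained for $\pi>\pi_c(\eta)$, where $\pi_c(\eta)$ is finite for every finite $\eta$ and tends to $\pi^*$ as $\eta\to0$. If moreover $\rho$ is below the spinodal of approximate message passing, they are attained in polynomial time.
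\end{abstract}

\section{Introduction}

Compressed sensing requires knowledge of the measurement matrix, and in practice this knowledge is imperfect. Following Parker, Cevher and Schniter \cite{PCS}, Krzakala, M\'ezard and Zdeborov\'a \cite{KMZa} analyzed the reconstruction of one signal from a noisy copy of the matrix. They found that the uncertainty acts as additional measurement noise, and that a small uncertainty barely moves the threshold of approximate message passing (AMP). The underlying replica formula for noisy compressed sensing has since been proved \cite{RP,BKMMZ}, and estimators that hedge against matrix errors have been analyzed precisely \cite{MH}. With one signal, however, the error caused by the uncertainty does not vanish with the measurement noise.

A device is normally used many times, so one may hope to learn the matrix from the unknown signals themselves. This is blind calibration. Counting unknowns and equations suggests that it needs $\pi^*N$ signals, with $\pi^*=\alpha/(\alpha-\rho)$. The replica computations of \cite{KMZb,KKMSZ} predict the optimal errors. They also predict that $O(N)$ signals suffice for an efficient algorithm, with a constant that depends on the uncertainty. Later non-rigorous work argued that these computations neglect relevant correlations \cite{MKMZ}; see \cite{BCKO} for a more recent heuristic theory of the symmetric problem. Rigorous guarantees come mostly from dictionary learning. They cover local minima \cite{GJB}, local convergence for sparsity up to about $\sqrt N$ \cite{AAJN,AGMM}, and linear or almost linear sparsity with polynomially many samples \cite{SQW,BKS,NW}. None of these reaches the counting bound or identifies the optimal error.

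We address both questions in the limit of small measurement noise. Theorem~\ref{thm:lower} gives explicit lower bounds on the errors, which contradict the prediction of \cite{KMZb}. Theorem~\ref{thm:upper} shows that they are the true optimal errors in two regimes: for any $\pi>\pi^*$ when the uncertainty is a small enough constant, and for any finite uncertainty when $\pi$ is a large enough constant. In both regimes a polynomial-time algorithm attains them, provided AMP solves the noiseless problem with a known matrix. The supports of the signals are not given to the algorithm.

\section{Definitions}

Fix $0<\rho<\alpha<1$, $\pi>0$ and $0<\eta<\infty$, and put $M=\lfloor\alpha N\rfloor$ and $P=\lfloor\pi N\rfloor$. The $M\times N$ matrices $F$ and $W$ have iid $\mathcal N(0,1/N)$ entries. The $N\times P$ signal matrix $X$ has iid entries with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. The $M\times P$ matrix $Z$ is standard Gaussian, and the four matrices are independent. We observe
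\begin{equation}
Y=FX+\sqrt\Delta\,Z,\qquad F'=\frac{F+\sqrt\eta\,W}{\sqrt{1+\eta}} .
\end{equation}
The scalar parameters are known. The errors of an estimator are
\[
E=\frac{\EE\|\hat X-X\|^2}{NP},\qquad D=\frac{\EE\|\hat F-F\|^2}{M},
\]
and $E_{\rm opt},D_{\rm opt}$ are their minima over all estimators. Here $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_\op$ the operator norm and $|\cdot|$ the Euclidean norm. ``Whp'' means with probability tending to one as $N\to\infty$, all other parameters being fixed.

For $\pi>\pi^*=\alpha/(\alpha-\rho)$ define
\begin{equation}\label{eq:star}
\bar\rho=\frac{\rho\pi}{\pi-1},\qquad
\omega=\frac{\bar\rho}{(1-\bar\rho)(\alpha-\bar\rho)},\qquad
E^*=(1-\rho)\,\omega,\qquad D^*=\frac{1+\omega}{\rho(\pi-1)} .
\end{equation}
For $\pi>1$, the condition $\pi>\pi^*$ says that the effective density $\bar\rho$ is below $\alpha$. For $\pi\le\pi^*$ put $E^*=D^*=\infty$.

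Let $\mathrm{mmse}(v)$ be the minimum mean-squared error for one Gauss-Bernoulli variable in Gaussian noise of variance $v$. We say that $\rho$ is \emph{below the spinodal} if the noiseless density evolution
\begin{equation}\label{eq:DE}
E_0=\rho,\qquad E_{t+1}=\mathrm{mmse}(E_t/\alpha)
\end{equation}
tends to zero. This is the region where noiseless AMP succeeds in \cite{KMZa}.

It is convenient to put $B=X/\sqrt P$ and $\Xi=\sqrt{\Delta/P}\,Z$, so that $Y/\sqrt P=FB+\Xi$. We write $f_i$ and $x_l$ for the columns of $F$ and $X$, $S$ for the support of $X$, and $S_l$ for that of $x_l$. A set used as a subscript of a matrix selects columns. Let $\mathcal V$ be the space of pairs $(H,V)\in\RR^{M\times N}\times\RR^{N\times P}$ with $V$ supported on $S$. The linearized measurement is
\[
A:\mathcal V\to\RR^{M\times P},\qquad A(H,V)=HB+FV .
\]
For an operator on $\mathcal V$, $\tr_H$ and $\tr_V$ are the traces of its two diagonal blocks. We use standard concentration inequalities and net arguments freely \cite{V}.

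\section{Random matrix method: Optimum reconstruction bounds}

\begin{theorem}\label{thm:lower}
For all $0<\rho<\alpha<1$, $\pi>0$ and $0<\eta<\infty$,
\[
\liminf_{\Delta\to0}\,\liminf_{N\to\infty}\frac{E_{\rm opt}}\Delta\ge E^*,\qquad
\liminf_{\Delta\to0}\,\liminf_{N\to\infty}\frac{D_{\rm opt}}\Delta\ge D^* .
\]
\end{theorem}

For $\pi>\pi^*$, the replica prediction is the solution of equations (6), (25) and (26) of \cite{KMZb} that vanishes with $\Delta$. To first order it satisfies $E=\rho v/\alpha$ and $D=v/(\pi\rho)$ with $v=\Delta+E+\rho D$. This gives
\[
\frac E\Delta\to\frac{\bar\rho}{\alpha-\bar\rho},\qquad
\frac D\Delta\to\frac1{\rho(\pi-1)}\Big(1+\frac{\bar\rho}{\alpha-\bar\rho}\Big).
\]
Both values are strictly smaller than those in \eqref{eq:star}, so no estimator achieves them. For $\alpha=0.5$, $\rho=0.2$ and $\pi=2$, the prediction is $(4,25)$, whereas $(E^*,D^*)=(16/3,115/3)$.

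The proof starts from the spectrum of $A$. We compute it by the coherent potential method \cite{Soven}; see \cite{TCSV} for related results on random masks. The complication here is that the mask $S$ and the matrix $B$ are dependent.

\begin{lemma}\label{lem:res}
Let $t$ and $y$ be independent, with the limiting Marchenko-Pastur laws of $FF^T$ and $BB^T$. For $\lambda>0$, let $\omega_\lambda$ be the unique solution $w\in(0,\rho/\lambda)$ of
\begin{equation}\label{eq:cpa}
\frac{\rho-\lambda w}{1-\lambda w}
=\alpha\Big(1-\frac1\pi\Big)\EE\frac{wt}{1+wt}+\frac\alpha\pi\,\EE\frac{\lambda wt}{\lambda+y+\lambda wt}.
\end{equation}
Then, as $N\to\infty$,
\begin{align*}
\frac{\EE\tr_V(A^TA+\lambda)^{-1}}{NP}&\to e(\lambda)=\frac{(1-\rho)\omega_\lambda}{1-\lambda\omega_\lambda},\\
\frac{\EE\tr_H(A^TA+\lambda)^{-1}}{MP}&\to d(\lambda)=\frac1\pi\,\EE\frac{1+\omega_\lambda t}{y+\lambda(1+\omega_\lambda t)} .
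\end{align*}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:cpa} equals $\alpha\,\EE[\lambda wt/(\lambda+\tilde y+\lambda wt)]$, where $\tilde y$ has the limiting law of $B^TB$. It increases from $0$ while the left side decreases from $\rho$ to $0$, so there is exactly one solution.

For $a=(i,l)$ write $X_a=s_ag_a$, with $s_a$ Bernoulli and $g_a$ standard Gaussian. Let $\phi_a\in\RR^{M\times P}$ have column $l$ equal to $f_i$ and all other columns zero. On $\RR^{M\times P}$ define
\[
\mathcal B:R\mapsto RB^TB,\qquad
\mathcal F=\sum_a\phi_a\phi_a^T:R\mapsto FF^TR,\qquad
\mathcal S=\sum_as_a\phi_a\phi_a^T .
\]
Put $\cK=\lambda+AA^T=\lambda+\mathcal B+\mathcal S$. Since $\lambda(A^TA+\lambda)^{-1}=I-A^T\cK^{-1}A$, the two traces in the lemma are
\begin{equation}\label{eq:traces}
(|S|-\tr\mathcal S\cK^{-1})/\lambda\qquad\text{and}\qquad(MN-\tr\mathcal B\cK^{-1})/\lambda .
\end{equation}
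The estimates below hold up to polynomial factors in $\|F\|_\op$ and $\|B\|_\op$, whose moments are bounded.

Write $s_a$ as a step function of a further standard Gaussian $g'_a$. Replace the step, in both $B$ and $\mathcal S$, by an $N^{1/4}$-Lipschitz function with values in $[0,1]$ that differs from it with probability $O(N^{-1/4})$. This changes $\mathcal B$ and $\mathcal S$ by $o(N)$ in Frobenius norm, and hence \eqref{eq:traces} by $o(N^2)$. We work with this smoothed model.

Let $\cK_a=\cK-s_a\phi_a\phi_a^T$, $G_{ab}=\phi_a^T\cK_a^{-1}\phi_b$ and $u_a=G_{aa}$. We first show that $u_a$ concentrates. Let $a=(i,l)$ and $b=(j,m)\ne a$, and condition on the mask. If $j\ne i$, changing the signs of $f_i$ and of row $i$ of $g$ changes the sign of $G_{ab}$. If $m\neq l$, changing the sign of column $l$ of $g$ does so. Thus $G_{ab}$ is conditionally centered. Its gradient in the standard Gaussians $(\sqrt NF,g)$ is $O(N^{-1/2})$, so the $L^8$ Gaussian Poincar\'e inequality gives $\EE G_{ab}^8=O(N^{-4})$. Also $\sum_bG_{ab}^2\le\|F\|_\op^4/\lambda^2$. H\"older's inequality now gives $\EE\sum_{b\ne a}G_{ab}^4=O(N^{-2/3})$.

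The derivative of $u_a$ in $s_b$ through $\mathcal S$ is $-G_{ab}^2$ for $b\ne a$. Its gradient in the mask through $B$ has squared norm $O(\max_b g_b^2/N)$. The Poincar\'e inequality in $(\sqrt NF,g,g')$ therefore yields
\[
\operatorname{Var}u_a=O\big(N^{-1}+N^{1/2}(N^{-2/3}+N^{-1}\log N)\big)\to0 .
\]

By symmetry $u=\EE u_a$ does not depend on $a$, and it is bounded. Define $w$ by $\lambda w=\rho/(1+(1-\rho)u)$, so that $\EE[(s_a-\lambda w)/(1+s_au)]\to0$. Put $\bar\cK=\lambda+\mathcal B+\lambda w\mathcal F$. For $\mathcal C\in\{\mathcal B,\mathcal F\}$, the resolvent and Sherman-Morrison identities give
\[
\tr\mathcal C(\bar\cK^{-1}-\cK^{-1})
=\sum_a\frac{s_a-\lambda w}{1+s_au_a}\;\phi_a^T\cK_a^{-1}\mathcal C\bar\cK^{-1}\phi_a .
\]
In term $a$, replace $u_a$ by $u$ and set the entry $B_a$ to zero. Each replacement costs $o(1)$ in expectation. The quadratic form is then independent of $s_a$, so the expected sum is $o(N^2)$.

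The operator $\bar\cK$ is diagonal in the product of the eigenbases of $FF^T$ and $B^TB$, and $\tr\mathcal F\cK^{-1}=\sum_au_a/(1+s_au_a)$. Taking $\mathcal C=\mathcal F$ and multiplying by $\lambda w/(NP)$ gives
\[
\frac{\rho u}{1+u}=\alpha\,\EE\frac{\lambda wt}{\lambda+\tilde y+\lambda wt}+o(1).
\]
The left side equals $(\rho-\lambda w)/(1-\lambda w)$, so $w\to\omega_\lambda$. The formula for $e$ follows from \eqref{eq:traces} and $\tr\mathcal S\cK^{-1}=\sum_as_au_a/(1+s_au_a)$. The formula for $d$ follows by taking $\mathcal C=\mathcal B$.
\end{proof}

\begin{lemma}\label{lem:gap}
As $\lambda\to0$, $e(\lambda)\to E^*$ and $d(\lambda)\to D^*$. If $\pi>\pi^*$, there is $\kappa_1>0$ such that the expected number of eigenvalues of $A^TA$ in $[0,\kappa_1^2]$ is $o(N^2)$.
\end{lemma}

\begin{proof}
The Marchenko-Pastur equation says that $r=\alpha\,\EE[wt/(1+wt)]$ satisfies $r/(1-r)=w(\alpha-r)$. Suppose $\pi>\pi^*$. At $\lambda=0$, equation \eqref{eq:cpa} reads $r=\bar\rho$, so its solution is $\omega$. Since $\pi>1$, $y$ is bounded away from zero, and the implicit function theorem extends $\omega_\lambda$ analytically to a neighborhood of $0$. The limits follow from $\EE t=1$ and $\EE y^{-1}=\pi/(\rho(\pi-1))$.

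The expected eigenvalue counting measure of $A^TA$, divided by $N^2$, converges to a measure whose Stieltjes transform at $-\lambda$ is $\pi(e(\lambda)+\alpha d(\lambda))$. This function is real analytic at $0$. By Stieltjes inversion the limit measure vanishes near $0$.

Suppose $\pi\le\pi^*$. A finite limit point $w$ of $\omega_\lambda$ would satisfy $\rho=\alpha(1-1/\pi)_+\,\EE[wt/(1+wt)]$, which is impossible. So $\omega_\lambda\to\infty$, and $e$ and $d$ diverge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a=\sqrt\Delta<\eta/(1+\eta)$. Reveal $S$, together with additional Gaussian observations of $F$ and of the nonzero entries of $B$. Choose their precision so that, given them and $F'$, these entries are independent Gaussians with variances $a/N$ and $a/P$. This can only decrease the optimal errors.

The multivariate van Trees inequality \cite{GL} bounds the error covariance of any estimator from below by the inverse of the sum of the prior precision and the expected Fisher information. We apply it conditionally on the revealed data. The prior precision is at most $\max(N,P)/a$, and the Fisher information is $(P/\Delta)A^TA$. Let $\bar A$ be the conditional mean of $A$. Since $A$ is linear in $(F,B)$, the conditional mean of $A^TA$ is at most $\bar A^T\bar A+aI$. The error covariance of $(F,B)$ is thus at least
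\[
\frac\Delta P(\bar A^T\bar A+\lambda)^{-1},\qquad\lambda=C(\pi)\sqrt\Delta .
\]
Finally, $\bar A$ has the law of $\sqrt{1-a}\,A$. Take block traces and apply Lemmas~\ref{lem:res} and~\ref{lem:gap}.
\end{proof}

\section{Calibration algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\rho<\alpha<1$. There is a function $\pi_c:(0,\infty)\to[\pi^*,\infty)$, with $\pi_c(\eta)\to\pi^*$ as $\eta\to0$, such that the following holds for $\pi>\pi_c(\eta)$.
\begin{enumerate}
\item[(a)] The bounds of Theorem~\ref{thm:lower} are exact: there is an estimator with
\[
\limsup_{\Delta\to0}\,\limsup_{N\to\infty}\frac E\Delta\le E^*,\qquad
\limsup_{\Delta\to0}\,\limsup_{N\to\infty}\frac D\Delta\le D^* .
\]
\item[(b)] If $\rho$ is below the spinodal, this estimator uses $O(\log(1/\Delta))$ matrix products, entrywise maps and singular value decompositions, on matrices with $O(N)$ rows and columns.
\item[(c)] If $\rho$ is below the spinodal and $\Delta=0$, then for any fixed $\eps\in(0,1/2)$, $O(\log(1/\eps))$ such operations give $\limsup_N\max(E,D)\le\eps$.
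\end{enumerate}
\end{theorem}

From now on we fix $\pi_1>\pi^*$ and assume $\pi\ge\pi_1$. Constants $c,C>0$ depend only on $\alpha,\rho,\pi_1$, and so do the tuning constants $\kappa,\gamma,\zeta,\sigma_0,C_1$. It matters that they do not depend on $\pi$. The algorithm has three stages.

\paragraph{Initial matrix.} For small $\eta$ take $F_0=F'$. For large $\pi$ take one step of an iteration of FastICA type \cite{Hyv}:
\begin{equation}\label{eq:ica}
F_0=\frac{Y\,\psi(F'^TY)^T}{b\,m(a)\,P},\qquad\psi(u)=\sin u-bu .
\end{equation}
Here $\psi$ acts entrywise, and
\begin{gather*}
\chi(u)=1-\rho+\rho e^{-u^2/2},\qquad m(u)=-\chi'(u)/\chi(u)-\rho u,\\
a=\alpha/\sqrt{1+\eta},\qquad b=\chi(a)e^{-\alpha(\rho+\Delta)/2}.
\end{gather*}
Note that $m(a)<0$ and $m(u)=O(u^3)$.

\paragraph{Initial signals.} On each column $y$ of $Y$ run a fixed number $t_0$ of AMP iterations \cite{DMM}, starting from $\hat x^0=0$ and $r^0=y$:
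\begin{equation}\label{eq:amp}
\hat x^{t+1}=\varphi_t(\hat x^t+F_0^Tr^t/\alpha),\qquad
r^{t+1}=y-F_0\hat x^{t+1}+(E_{t+1}/E_t)\,r^t .
\end{equation}
The function $\varphi_t$ is the scalar posterior mean at noise variance $E_t/\alpha$; it is odd and Lipschitz. The outputs, divided by $\sqrt P$, form a matrix $B_{\rm in}$. If $\rho$ is not below the spinodal, we use instead the inefficient decoder constructed in Lemma~\ref{lem:start}.

\paragraph{Joint refinement.} This stage is a form of iterative thresholding \cite{BD}. Let $\clip_s$ truncate singular values at $s$; it is the Euclidean projection on an operator-norm ball. Let $T_\sigma$ act entrywise, with $\tau=\sigma^{0.8}/\sqrt P$. It is zero on $[-\tau,\tau]$, the identity outside $[-2\tau,2\tau]$, and interpolates linearly in between. Starting from $F_0$ and $B_0=T_{\sigma_0}(B_{\rm in})$, iterate
\begin{align}
R_t&=F_tB_t-Y/\sqrt P,\qquad q_t=\tfrac12\big(\diag(F_t^TF_t)-\alpha\mathbf 1\big),\nonumber\\
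F_{t+1}&=F_0+\clip_\zeta\big(F_t-F_0-\gamma\,[R_t\clip_3(B_t)^T+F_t\diag(q_t)]\big),\label{eq:iter}\\
B_{t+1}&=T_{\sigma_t}\big(B_t-\gamma F_t^TR_t\big),\nonumber\\
\sigma_{t+1}&=\max\{(1-\gamma\kappa^2/4)\sigma_t,\ \sigma_{\min}\},\qquad\sigma_{\min}=C_1\sqrt\Delta.\nonumber
\end{align}
The term $q_t$ fixes the scales of the columns of $F_t$. Once $\sigma_t=\sigma_{\min}$, make $\lceil\log(1/\Delta)\rceil$ further iterations and output $\hat F=\clip_3F_t$ and $\hat X=\sqrt P\clip_3B_t$. If $\Delta=0$, choose any small $\sigma_{\min}>0$ and stop on reaching it.

\medskip
Fix $\rho<\rho'<\rho''<\alpha$. We use the following standard facts, each valid whp.
\begin{enumerate}
\item[(F1)] $F$, $F'$ and $B$ have operator norm at most $2$, and $|S_l|\le\rho'N$ for all $l$.
\item[(F2)] $|Fv|\ge c|v|$ for all $\rho''N$-sparse $v$.
\item[(F3)] For fixed small $\eps$, $|Fv|\ge(\sqrt\alpha-C\sqrt{\eps\log(1/\eps)})|v|$ for all $\eps N$-sparse $v$.
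\item[(F4)] After deleting any $cP$ columns, $B$ still has $N$ singular values at least $c$.
\end{enumerate}
For (F2), the smallest singular value of $F$ on a fixed subspace of dimension $k\le\rho''N+1$ is below $s$ with probability at most $(Cs)^{M-k}$ \cite{CD}. For small $s$ this permits a union bound over $2^N$ supports. For (F4), an $N\times\lfloor\pi'N\rfloor$ block of $X$ with $\pi'>1$ has smallest singular value at least $c(\pi')\sqrt N$, except with exponentially small probability \cite{RV}. By a union bound, a group of $\lfloor\pi_1N\rfloor$ columns tolerates the deletion of any small enough fraction. Take $\lfloor P/\lfloor\pi_1N\rfloor\rfloor$ disjoint groups; at least half of them lose only such a fraction.

\begin{lemma}\label{lem:start}
Let $\Delta\le1$. Whp $\|F'-F\|_\op\le C\sqrt\eta$, and the matrix \eqref{eq:ica} satisfies $\|F_0-F\|_\op\le C(\alpha,\rho,\eta)/\sqrt\pi$. Moreover, given $\zeta,\sigma_0>0$, there are $t_0$ and $\eps_0>0$, independent of $\pi$, with the following property. If $\Delta\le\eps_0^2$ and whp $\|F_0-F\|_\op\le\eps_0$, then whp
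\begin{equation}\label{eq:start}
\|F_0-F\|_\op\le\zeta/2,\qquad\|(F_0-F,B_{\rm in}-B)\|\le\sigma_0\sqrt N/2 .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $F'$ is immediate. For \eqref{eq:ica}, condition on $F,F'$ and put $G=F'^TF$. Whp, uniformly in $i$, $G_{ii}\to a$, $\sum_{j\ne i}G_{ij}^2\to\alpha$ and $\max_{j\neq i}|G_{ij}|=O(\sqrt{\log N/N})$. For one signal $x$ with measurement $y$, it follows that
\[
b_i:=\EE\cos(f_i'^Ty)=e^{-\Delta|f_i'|^2/2}\prod_j\chi(G_{ij})\to b
\]
uniformly in $i$. Differentiating the characteristic function gives
\[
\EE[x_j\psi(f_i'^Ty)]=b_i\,m(G_{ij})+(b_i-b)\rho\,G_{ij}.
\]
This matrix is $b\,m(a)I+o(1)$ in operator norm, because $\sum_{i\ne j}G_{ij}^6\to0$. By Gaussian integration by parts, the noise contributes $\Delta F'\diag(b_i-b)=o(1)$ to $\EE[y\,\psi(F'^Ty)^T]$. So the conditional mean of $F_0$ is $F+o(1)$.

The monotone map from the Gaussian law to the Gauss-Bernoulli law is $1/\rho$-Lipschitz. Hence $y$ and $\psi(F'^Ty)$ are centered Lipschitz images of a Gaussian vector, with bounded sub-Gaussian norms. Bernstein's inequality and a net bound the deviation of $F_0$ from its mean by $C(\alpha,\rho,\eta)\sqrt{N/P}$.

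Next suppose $\rho$ is below the spinodal. State evolution \cite{BM,BMN} says that \eqref{eq:amp}, run with the true matrix on $y=Fx$, satisfies $|\hat x^{t_0}-x|^2/N\to E_{t_0}$ in probability. On $\|F\|_\op\le2$ the error is $O(|x|)$, so the average over columns converges too. Choose $t_0$ with $E_{t_0}<\sigma_0^2/16$. By the Lipschitz property of each step, using $F_0$ and $Y$ instead changes $B_{\rm in}$ by at most $C(t_0)\eps_0\sqrt N$. This proves \eqref{eq:start} for small $\eps_0$.

For general $\rho<\alpha$, call $(F,B)$ good if it satisfies (F1) and $|F(x_l-v)|\ge c|x_l-v|$ for all $l$ and all $\rho''N$-sparse $v$. The proof of (F2) shows that this holds whp. Two good pairs satisfy
\[
c\|B-\tilde B\|\le\|F(B-\tilde B)\|\le\|FB-\tilde F\tilde B\|+2\|F-\tilde F\| .
\]
By Kirszbraun's theorem, $(F,FB)\mapsto B$ extends from good pairs to a $C$-Lipschitz map on all inputs. By averaging, make it equivariant under permutations of the $N$ coordinates, permutations of the $P$ signals, and $B\mapsto-B$. Let $B_{\rm in}$ be its value at $(F_0,Y/\sqrt P)$. Its error is at most $C\eps_0\sqrt N$.
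\end{proof}

The next lemma prevents the error from accumulating in a few rows or columns.

\begin{lemma}\label{lem:spread}
Fix $t$, and let $V$ be $B_{\rm in}-B$, $B_t-B$ or $B_t-\gamma F_t^TR_t-B$. Whp every row of $V$ has squared norm $\|V\|^2/N+o(1)$, and every column has squared norm $\|V\|^2/P+o(1)$.
\end{lemma}

\begin{proof}
Generate the model from standard Gaussians, using the monotone map for $X$. Call a random matrix \emph{tame} if whp it equals an $O(N^{-1/2})$-Lipschitz function of these variables, in Frobenius norm. In this proof, implicit constants may depend on everything but $N$. The matrices $F,F',B,\Xi$ are tame. Sums and Lipschitz images of tame matrices are tame. By Kirszbraun's theorem, so are products of tame matrices whose operator norms are whp $O(1)$.

Every matrix in the algorithm with $P$ columns changes sign under $(X,Z)\mapsto(-X,-Z)$, so it has a symmetric law. If it is tame, the bilinear forms of its Lipschitz version on fixed unit vectors have mean and sub-Gaussian norm $O(N^{-1/2})$. A net then shows that its operator norm is whp $O(1)$. The remaining matrices are bounded as products or by clipping. By induction, all matrices in the algorithm are tame, those on the scale of $Y$ being divided by $\sqrt P$.

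Consequently all row and column norms of $V$ are, whp and simultaneously, within $o(1)$ of deterministic bounded numbers. The algorithm is permutation equivariant, so these numbers agree up to $o(1)$ among the rows, and among the columns.
\end{proof}

\section{Error evolution}

For $h=(H,V)$, with no restriction on the support of $V$, put
\[
Lh=\big(HB+FV,\ \diag(F^TH)\big).
\]
To show that \eqref{eq:iter} contracts, we need $\|Lh\|\ge\kappa\|h\|$ for the errors $h$ that it produces. Lemma~\ref{lem:gap} is not enough: it allows $o(N^2)$ exceptional directions, and the estimated supports contain false entries that depend on the data.

Let $\ell=\log(1/\sigma)$. Call $h$ \emph{$\sigma$-regular} if
\begin{itemize}
\item $\|H\|_\op\le1$;
\item each column of $V$ has at most $\sigma^{1/3}N$ nonzero entries outside $S$;
\item each row and each column of $V$ has norm at most $\sigma\ell$.
\end{itemize}

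\begin{proposition}\label{prop:inj}
There are $\kappa,\sigma_1>0$, depending only on $\alpha,\rho,\pi_1$, such that for each fixed $0<\sigma\le\sigma_1$, whp every $\sigma$-regular $h$ with $\|h\|\ge\sigma\sqrt N/\ell$ satisfies $\|Lh\|\ge\kappa\|h\|$.
\end{proposition}

We will show that a near-null vector of $L$ has $H$ close to low rank, and then that its $V$ is close to sparse. These two properties turn out to be incompatible. That last step is analogous to product expansion of random codes \cite{KP}, and it rests on the following estimate.

\begin{lemma}\label{lem:maurey}
Let $\eps>0$ be small and $\beta=\eps^{1/5}$. Whp the following holds for all $V$ with $\eps N$-sparse columns and all $J\in\RR^{M\times P}$ of rank $k\le\eps N$. If $\Pi_J$ projects on the row space of $J$, then
\[
\langle FV,J\rangle\le\sqrt\alpha\,\|V\Pi_J\|\,\|J\|+C\beta\sqrt k\,\|J\|_\op\|V\| .
\]
\end{lemma}

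\begin{proof}
Assume $\|V\|=\|J\|_\op=1$. Write $J=\tilde JO^T$, where $O$ is $P\times k$ with orthonormal columns. Let $v_l$ be the columns of $V$ and $o_l$ the rows of $O$. Then $VO=\sum_lv_lo_l^T$ and $\sum_l|v_l||o_l|\le\sqrt k$.

Take $1/2$-nets of the unit sphere of $\RR^k$ and of the unit sphere on each sparse support. Then $VO$ lies in the convex hull of $0$ and the matrices $4\sqrt k\,vo^T$, with $v,o$ in these nets. There are at most $\exp(C\eps\log(1/\eps)N)$ such points. By Maurey's sampling argument, $VO$ is within $\beta$ of an average $\Gamma$ of $\lceil16k/\beta^2\rceil$ of them. Thus $\|\Gamma\|\le2$, and $\Gamma$ belongs to a fixed set of size at most $\exp(C\beta^{-2}\eps\log(1/\eps)kN)$.

For fixed $\Gamma$, consider
\[
\sup_{\|\tilde J\|_\op\le1}\big(\langle F\Gamma,\tilde J\rangle-\sqrt\alpha\,\|\Gamma\|\,\|\tilde J\|\big).
\]
It is $2$-Lipschitz in $F$. Its mean is at most $\sqrt k\,\EE(\|F\Gamma\|-\sqrt\alpha\|\Gamma\|)_+\le2\sqrt{k/N}$. So it exceeds $\beta\sqrt k$ with probability at most $\exp(-c\beta^2kN)$. Since $\beta^4\gg\eps\log(1/\eps)$, we may take a union bound over $\Gamma$ and $k$. Replacing $\Gamma$ by $VO$ costs $C\beta\sqrt k$.
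\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inj}]
Put $\theta=\sigma^{1/3}$, $\delta=\theta^{1/3}$ and $\eps=\delta^{1/3}$. We choose $\kappa$ small, and then $\sigma_1$ small in terms of $\kappa$. In this proof only constants with a subscript $\kappa$ depend on $\kappa$. The letter $T$ denotes a set of at most $\theta N$ coordinates; there are at most $\exp(C\theta\log(1/\theta)N)$ such sets.

Condition on a matrix $F$ with $\|F\|_\op\le2$, $\min_i|f_i|^2\ge\alpha/2$ and (F2). Generate each support $S_l$ by drawing a set $S_l^+$ of density $\rho'$ and keeping each of its elements independently with probability $\rho/\rho'$. Except with probability $e^{-cN}$, we have $|S_l^+|+\theta N\le\rho''N$.

Suppose $h$ satisfies the hypotheses but $\|Lh\|<\kappa\|h\|$. By (F2), $\|V\|\le C\|H\|+C\kappa\|h\|$, so $\|H\|\ge c\|h\|$.

\smallskip\noindent\emph{Step 1: $H$ is within $C\sqrt\kappa\,\|H\|$ of a matrix of rank at most $\delta N$.}

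This step is homogeneous, so assume $\|H\|^2=N$. Put
\[
d_l(H)=\min_T\dist(Hx_l,\spn F_{S_l\cup T}).
\]
Then $\sum_ld_l(H)^2\le C\kappa^2NP$. One of the groups of $\lfloor\pi_1N\rfloor$ columns used for (F4) therefore satisfies
\begin{equation}\label{eq:group}
\sum_{l\in\text{group}}d_l(H)^2\le C\kappa^2N^2,\qquad|\diag(F^TH)|^2\le C\kappa^2N .
\end{equation}
The number of groups is bounded in $N$, so it suffices to treat a fixed group. Split it into a first batch of $\lfloor(\pi^*+\pi_1)N/2\rfloor$ columns and a second batch of at least $cN$ columns.

By Lemma~\ref{lem:gap}, whp the operator $A^TA$ of the first batch has at most $\theta N^2$ eigenvalues below $\kappa_1^2$. Enlarging the supports by given sets $T_l$ adds at most $C\theta N^2$ such eigenvalues, by interlacing. So the first-batch part of \eqref{eq:group} places $H$ within $C\kappa\sqrt N$ of one of $\exp(C\theta\log(1/\theta)N^2)$ subspaces of dimension at most $C\theta N^2$.

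Consider all matrices of norm $\sqrt N$ that satisfy \eqref{eq:group} with the sum restricted to the first batch. By the last paragraph, this set contains a $C\kappa\sqrt N$-net $\mathcal N$ with
\[
\log|\mathcal N|\le C_\kappa\theta\log(1/\theta)N^2,
\]
and $\mathcal N$ is independent of the second batch. Replace $H$ by a nearest point of $\mathcal N$. Then \eqref{eq:group} still holds with a larger $C$, because the group's block of $X$ has operator norm at most $C\sqrt N$.

Now fix $H\in\mathcal N$. Let $n(m)$ count its squared singular values above $m$. Since $\int_0^\infty n(m)\,dm=N$, some $m\in[1/\delta,e^{1/\kappa^2}/\delta]$ has $m\,n(m)\le\kappa^2N$. Cutting the singular value decomposition there gives
\[
H=H_1+H_2,\qquad\operatorname{rank}H_1\le\kappa^2N/m\le\delta N,\qquad\|H_2\|_\op^2\le m .
\]
The $\ell_1$ norm of $\diag(F^TH_1)$ is at most the nuclear norm of $F^TH_1$, hence at most $2\kappa N/\sqrt m$. The $\ell_\infty$ norm of $\diag(F^TH_2)$ is at most $2\sqrt m$. Together with \eqref{eq:group}, this gives $|\diag(F^TH_2)|^2\le C\kappa N$.

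Take $l$ in the second batch. Let $\Pi_l$ project on $(\spn F_{S_l})^\perp$, and put $\Phi=\|\Pi_l(H_2)_{S_l}\|^2$. Given $S_l^+\ni i$ of size at most $\rho''N$, write column $i$ of $H_2$ as $h_i=Fv+p$, with $v$ supported on $S_l^+$ and $p\perp\spn F_{S_l^+}$. By (F2),
\[
|\Pi_lh_i|^2\ge|p|^2+c\,|v_{S_l^+\setminus S_l}|^2 .
\]
Given also $i\in S_l$, the mean of the right side is at least $|p|^2+c\sum_{j\ne i}v_j^2\ge c\dist(h_i,\RR f_i)^2$. Summing over $i$,
\[
\EE\Phi\ge c\big(\|H_2\|^2-C|\diag(F^TH_2)|^2\big)\ge c\big(\|H_2\|^2-C\kappa N\big).
\]

Suppose $\|H_2\|^2\ge C_2\kappa N$, with $C_2$ large enough that $\EE\Phi\ge9\kappa N$. Adding or removing one element of $S_l$ changes $\Phi$ by at most $2m$. By McDiarmid's inequality, $\Phi\ge8\kappa N$ except with probability $\exp(-c_\kappa\delta^2N)$.

For a set $T$, let $\Pi$ project on the orthogonal complement of $\spn F_{S_l\cup T}+\operatorname{range}H_1$. When $\Phi\ge8\kappa N$,
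\[
\|\Pi(H_2)_{S_l}\|^2\ge\Phi-m(\theta N+\kappa^2N/m)\ge6\kappa N .
\]
The quantity $|\Pi Hx_l|=|\Pi H_2x_l|$ is $\sqrt m$-Lipschitz in the Gaussian amplitudes of $x_l$. So it is at least $\sqrt{\kappa N}$ except with probability $\exp(-c_\kappa\delta N)$. A union bound over $T$ gives
\[
\Pr\big(d_l(H)^2<\kappa N\big)\le\exp(-c_\kappa\delta^2N).
\]
The probability that this event occurs for half of the second batch is at most $\exp(-c_\kappa\delta^2N^2)$. Since $\theta=\delta^3$, we can take a union bound over $\mathcal N$. Thus whp every net point with $\|H_2\|^2\ge C_2\kappa N$ has $\sum_{l\in\text{group}}d_l(H)^2\ge c\kappa N^2$. For small $\kappa$ this contradicts \eqref{eq:group}, which proves Step 1.

\smallskip\noindent\emph{Step 2: $V$ is within $C\sqrt\kappa\,\|h\|$ of a matrix $V'$ with $\eps N$-sparse columns and $\sqrt\eps P$-sparse rows.}

We claim that whp, for every subspace $U\subset\RR^M$ of dimension at most $\delta N$, all but $\eps N$ indices $l$ have the following property. Every $v$ supported on some $S_l\cup T$ is within
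\begin{equation}\label{eq:compress}
C\big(\dist(Fv,U)+\kappa|v|\big)
\end{equation}
of an $\eps N$-sparse vector.

Fix $U$ and a $\kappa$-net of its ball of radius $2$, of size at most $\exp(C_\kappa\delta N)$. Condition on $S_l^+$, with $|S_l^+|+\theta N\le\rho''N$. For each $T$ and each net point $u$, let $w$ minimize $|Fw-u|$ among vectors supported on $S_l^+\cup T$. By (F2), $|w|\le C$. Obtain $w'$ from $w$ by deleting the entries in $T$ and the $\lfloor\eps N/2\rfloor$ entries of largest magnitude. Then $\sum_i(w_i')^4\le C/(\eps N)$, and Hoeffding's inequality gives
\[
|w'_{S_l^+\setminus S_l}|^2\ge(1-\rho/\rho')|w'|^2-\kappa^2 .
\]
This holds for all $u$ and $T$ simultaneously, except with probability $\exp(-c_\kappa\eps N)$.

Let $v$ be a unit vector supported on $S_l\cup T$, and let $u$ be the net point closest to $Fv$. By (F2), $|v-w|$ is bounded by \eqref{eq:compress}. Since $v$ vanishes outside $S_l\cup T$, the last display bounds $|w'|$ in the same way. The vector $w-w'$ is $\eps N$-sparse, so $l$ has the stated property.

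The columns are independent. The probability that $\eps N$ of them fail is therefore at most $2^P\exp(-c_\kappa\eps^2N^2)$. The subspaces $U$ have a $\kappa$-net, in the operator norm of their projectors, of size $\exp(C_\kappa\delta N^2)$. Since $\delta=\eps^3$, the claim follows.

Return to the original scale of $h$. Let $H_1$ now be the best approximation to $H$ of rank at most $\delta N$, and let $U$ be its range. Step 1 gives
\begin{equation}\label{eq:near}
\|FV+H_1B\|\le C\sqrt\kappa\,\|h\| .
\end{equation}
Keep the $\lfloor\eps N\rfloor$ largest entries in each column of $V$. By \eqref{eq:compress} and \eqref{eq:near}, this changes the nonexceptional columns by at most $C\sqrt\kappa\|h\|$ in total. Then set to zero the exceptional columns, and the at most $\sqrt\eps N$ rows that have more than $\sqrt\eps P$ remaining entries. By regularity, their total squared norm is at most $2\sqrt\eps N\sigma^2\ell^2\le2\sqrt\eps\,\ell^4\|h\|^2\le\kappa\|h\|^2$. This proves Step 2.

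\smallskip\noindent\emph{Step 3: contradiction.}

Obtain $J$ from $-H_1B$ by discarding the singular values below $\sigma^2$. This changes it by at most $\sigma^2\sqrt N\le\kappa\|h\|$, so
\begin{equation}\label{eq:near2}
\|FV'-J\|\le C\sqrt\kappa\,\|h\| .
\end{equation}
Since $\|J\|_\op\le2$, its nonzero singular values lie in $O(\ell)$ dyadic ranges. The corresponding blocks $J_j$ have orthogonal row spaces, all contained in the row space of $B$. They satisfy $\sqrt{\operatorname{rank}J_j}\,\|J_j\|_\op\le2\|J_j\|$. Apply Lemma~\ref{lem:maurey} to each block and use Cauchy-Schwarz:
\[
\langle FV',J\rangle\le\big(\sqrt\alpha\,\|V'\Pi_B\|+C\eps^{1/5}\sqrt\ell\,\|V'\|\big)\|J\| .
\]
By (F1) and (F4), a unit vector in the row space of $B$ has norm at most $1-c$ on any $\sqrt\eps P$ coordinates. The rows of $V'$ are that sparse, so $\|V'\Pi_B\|\le(1-c)\|V'\|$. With \eqref{eq:near2} we obtain
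\[
\|J\|\le\sqrt\alpha(1-c)\|V'\|+C\sqrt\kappa\,\|h\| .
\]
On the other hand, (F3) and \eqref{eq:near2} give $\sqrt\alpha\|V'\|\le\|J\|+C\sqrt\kappa\|h\|$. Hence $\|V'\|$, and so $\|V\|$, is at most $C\sqrt\kappa\|h\|$. By (F4), $\|H\|\le C\|HB\|\le C\sqrt\kappa\|h\|$ as well. This is impossible for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\kappa$ from Proposition~\ref{prop:inj}. Choose $\gamma$ and $\zeta$ to be small multiples of $\kappa^2$, then $\sigma_0\le\sigma_1$ small and $C_1$ large. Assume for now that \eqref{eq:start} holds whp and that $\sigma_{\min}\le\sigma_0$. The number of iterations does not depend on $N$, so all the estimates below hold simultaneously whp.

\smallskip\noindent\emph{Thresholding.}
Let $\tilde B$ be an input to $T_\sigma$ with $\|\tilde B-B\|\le\sigma\sqrt N$. Outside $S$, thresholding does not increase any magnitude. By Lemma~\ref{lem:spread}, it leaves at most $2\sigma^{0.4}N$ nonzero entries there in each column.

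On $S$ it moves only entries of magnitude at most $2\tau$, each by at most $\tau$. At most $\sigma^{0.6}NP$ entries of $S$ have $|X_a|\le\sigma^{0.6}$. Any other moved entry has error at least $\sigma^{0.6}/(2\sqrt P)$, and there are at most $4\sigma^{0.8}NP$ of those. The total movement on $S$ thus has norm at most $3\sigma^{1.1}\sqrt N$.

\smallskip\noindent\emph{One gradient step.}
Let $h_t=(H_t,V_t)=(F_t-F,B_t-B)$, and define
\begin{gather*}
Q(H,V)=\big(HV,\tfrac12\diag(H^TH)\big),\qquad
\xi=\big(\Xi,\tfrac12(\alpha\mathbf 1-\diag(F^TF))\big),\\
L_t(H,V)=\big(H\clip_3(B_t)+F_tV,\ \diag(F_t^TH)\big).
\end{gather*}
Then $(R_t,q_t)=Lh_t+Q(h_t)-\xi$. Before clipping and thresholding, the new error in \eqref{eq:iter} is $\tilde h=h_t-\gamma L_t^T(R_t,q_t)$. The operators $L$ and $L_t$ have norm at most $C$. Also $\|\Xi\|\le\sqrt{\Delta N}$, and the second component of $\xi$ has norm $o(\sqrt N)$.

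Write $\sigma=\sigma_t$ and suppose $\|h_t\|\le\sigma\sqrt N$. Let $h^\circ=(H^\circ,V^\circ)\in\mathcal V$ be a comparison point whose two components have operator norm at most $\nu\le\zeta/2$. Suppose that $k=h_t-h^\circ$ is $\sigma$-regular. With $r^\circ=\xi-Lh^\circ$,
\[
\tilde h-h^\circ=(k-\gamma L_t^TLk)-\gamma L_t^TQ(h_t)+\gamma L_t^Tr^\circ .
\]
Both $H_t$ and $H_t-H^\circ$ have operator norm at most $2\zeta$. The map $\clip_3$ is a contraction that fixes $B+V^\circ$. Expanding the products therefore gives
\[
\|(L_t-L)k\|\le C\zeta\|k\|,\qquad\|Q(h_t)\|\le C\zeta\|k\|+C\nu\sigma\sqrt N .
\]
If $\|k\|\ge\sigma\sqrt N/\ell$, Proposition~\ref{prop:inj} yields
\[
\|k-\gamma L_t^TLk\|^2\le(1-2\gamma\kappa^2+C\gamma\zeta+C\gamma^2)\|k\|^2 .
\]
Otherwise this vector has norm at most $C\sigma\sqrt N/\ell$. In both cases
\begin{equation}\label{eq:step}
\|\tilde h-h^\circ-\gamma L_t^Tr^\circ\|\le(1-\gamma\kappa^2/2)\|h_t-h^\circ\|+C(\nu+1/\ell)\sigma\sqrt N .
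\end{equation}

\smallskip\noindent\emph{Descent to the noise level.}
We show by induction that $h_t$ is $\sigma_t$-regular and $\|h_t\|\le\sigma_t\sqrt N$. For $t=0$ this follows from \eqref{eq:start}, the thresholding estimates and Lemma~\ref{lem:spread}. For the inductive step take $h^\circ=0$ in \eqref{eq:step}. Since $\sqrt\Delta\le\sigma_t/C_1$, we get $\|\tilde h\|\le(1-\gamma\kappa^2/3)\sigma_t\sqrt N$.

The clipping in \eqref{eq:iter} projects on a convex set containing $F$, so it does not increase the error. Thresholding adds at most $3\sigma_t^{1.1}\sqrt N$. Hence $\|h_{t+1}\|\le\sigma_{t+1}\sqrt N$. Regularity follows from Lemma~\ref{lem:spread} and $2\sigma_t^{0.4}\le\sigma_{t+1}^{1/3}$.

The final clipping does not increase the error on (F1), and it makes the failure event negligible in expectation. For $\Delta=0$ this gives the accuracy claimed in (c).

\smallskip\noindent\emph{The optimal constant.}
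Let now $\sigma=C_1\sqrt\Delta>0$. Fix $\lambda\in(0,1)$, and let $o_\Delta(1)$ denote a quantity that tends to zero with $\Delta$ at fixed $\lambda$. We compare the iterates with the error of an oracle ridge estimator,
\[
h^\circ=(A^TA+\lambda)^{-1}A^T\Xi .
\]
Given $F$ and $B$, it is centered Gaussian with covariance at most $(\Delta/P)(A^TA+\lambda)^{-1}$. We can thus take $\nu=C\sqrt{\Delta/\lambda}$. By Lemma~\ref{lem:spread}, the rows and columns of $V_t-V^\circ$ have norm at most $2\sigma+\nu$. So $h_t-h^\circ$ is $\sigma$-regular for small $\Delta$.

The first component of $r^\circ$ is $R^\circ=\lambda(AA^T+\lambda)^{-1}\Xi$. Its conditional covariance is at most $\Delta/P$, so $\|R^\circ\|_\op\le C\sqrt\Delta$. The second component has norm $o(\sqrt N)$, since each of its $N$ entries has second moment $O(1/N)$. It follows that
\[
\big\|L_t^Tr^\circ-(R^\circ B^T,F^TR^\circ)\big\|\le C\|R^\circ\|_\op\|h_t\|+o(\sqrt N)\le C\sigma^2\sqrt N .
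\]
The projection of $(R^\circ B^T,F^TR^\circ)$ on $\mathcal V$ is $A^TR^\circ=\lambda h^\circ$. Its norm is at most $\sqrt\lambda\,\|\Xi\|\le\sqrt\lambda\,\sigma\sqrt N$.

Outside $S$, only the entries that survive thresholding matter, because both $V_{t+1}$ and $V^\circ$ vanish at the others. There are at most $2\sigma^{0.4}NP$ survivors. The entries of $F^TR^\circ$ are conditionally Gaussian with variance at most $4\Delta/P$. By Cauchy-Schwarz and their fourth moments, the largest norm of $F^TR^\circ$ on a set of that size has mean at most $C\sigma^{0.1}\sqrt{\Delta N}$. By Gaussian concentration such a bound also holds whp.

The clipping ball contains $F+H^\circ$. Combining these estimates with \eqref{eq:step} gives
\[
\|h_{t+1}-h^\circ\|\le(1-\gamma\kappa^2/2)\|h_t-h^\circ\|+\big(\gamma\sqrt\lambda+o_\Delta(1)\big)\sigma\sqrt N .
\]
After the last $\lceil\log(1/\Delta)\rceil$ iterations we therefore have
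\[
\|h_t-h^\circ\|\le\big(C\sqrt\lambda+o_\Delta(1)\big)\sqrt{\Delta N},
\]
with $C$ independent of $\lambda$. Lemma~\ref{lem:res} bounds $\EE\|V^\circ\|^2$ and $\EE\|H^\circ\|^2$, so
\[
\limsup_{N\to\infty}\sqrt{E/\Delta}\le\sqrt{e(\lambda)}+C\sqrt\lambda+o_\Delta(1),\qquad
\limsup_{N\to\infty}\sqrt{D/\Delta}\le\sqrt{d(\lambda)}+C\sqrt\lambda+o_\Delta(1).
\]
Let $\Delta\to0$ and then $\lambda\to0$. Lemma~\ref{lem:gap} gives the bounds in (a). The operation counts in (b) and (c) follow from the schedule in \eqref{eq:iter}.

\smallskip\noindent\emph{The threshold.}
For each $\pi_1>\pi^*$, Lemma~\ref{lem:start} supplies $\eps_0(\pi_1)>0$ such that the conclusions hold for every $\pi\ge\pi_1$ for which whp $\|F_0-F\|_\op\le\eps_0(\pi_1)$. Let $\pi_c(\eta)$ be the infimum of the $p\ge\pi^*$ such that they hold for all $\pi>p$. The choice $F_0=F'$ gives $\pi_c(\eta)\le\pi_1$ for all small enough $\eta$. Hence $\pi_c(\eta)\to\pi^*$ as $\eta\to0$. The choice \eqref{eq:ica}, with $\pi_1=2\pi^*$ and $\pi$ large, gives $\pi_c(\eta)<\infty$ for every finite $\eta$.
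\end{proof}

\section{Conclusions}

For Gaussian matrices and Gauss-Bernoulli signals, the error floor of \cite{KMZa} disappears once $\pi>\pi_c(\eta)$. To first order in the noise, the optimal errors are then given by \eqref{eq:star} and do not depend on $\eta$. The signal sensitivity $E^*$ diverges at the counting bound, and it tends to the known-matrix value $\rho/(\alpha-\rho)$ as $\pi\to\infty$. Below the AMP spinodal these errors are reached in polynomial time. In that region, any gap between the statistical and computational sample thresholds for finite noise sensitivity closes as $\eta\to0$.

We have not determined $\pi_c(\eta)$, and we have not shown that the lower bounds are attained for $\pi^*<\pi\le\pi_c(\eta)$. The exact optimal errors at a fixed positive noise level are also outside the scope of these results.

\end{document}
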